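\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{algorithm,algpseudocode,float}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Exact Monte Carlo methods with constant cost per move\\ for Coulomb and other long-range many-body systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct Markov chain Monte Carlo methods for $N$ particles with long-range singular interactions that preserve the Gibbs measure exactly and cost $O(1)$ expected time per move. The random-batch method of Li, Xu and Zhao has this cost but is biased, while the fastest known implementations of the Metropolis algorithm for Coulomb systems take $O(\log N)$ time per move and truncate the interaction. For every inverse power or logarithmic kernel, we reproduce the Metropolis decisions exactly in $O(1)$ expected time per move when the particles are visited cell by cell, and in $O(\log\log N)$ when they are chosen at random. For Coulomb and faster decaying kernels, random batches reduce the latter cost to $O(1)$ too, with exact detailed balance and acceptance probabilities at least $1-o(1)$ times those of Metropolis. The step size does not shrink with $N$, and the temperature and the signs of the charges are arbitrary. The cost bounds need a bounded third moment of the cell occupation numbers, which we verify for electrolytes, charged Lennard-Jones fluids and, in equilibrium, one-component plasmas.
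\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibrium properties of electrolytes, plasmas and other charged systems are averages under a Gibbs measure. They are commonly computed with Markov chains that displace one particle at a time \cite{metropolis,frenkel}. If the interaction has short range, a cell list gives the energy change of a move in $O(1)$ time. If it has long range, every particle contributes, and a sweep of $N$ moves costs $O(N^2)$ by direct summation. Ceperley and Dewing \cite{ceperley} posed the challenge of finding an order $N$ Monte Carlo method for charged systems, and suggested sampling the long-range part at random.

We study this problem for $N$ particles in the periodic box $\bbT=(\mathbb{R}/L\mathbb{Z})^d$, $d\ge1$, with $L^d\le C_0N$. The unit of length is chosen so that $L=2^J$ for an integer $J$, and $|\cdot|$ denotes the maximum norm and the distance that it induces on $\bbT$. The target is $\pi(\bm X)\propto e^{-\beta H(\bm X)}$, where
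\begin{gather}\label{eq:H}
H(\bm X)=\sum_iV_i(x_i)+\sum_{i<j}\Big[w_iw_jU_1(x_i-x_j)+U_2^{ij}(x_i-x_j)\Big],\qquad |w_i|\le1 .
\end{gather}
The kernels are even. The short-range kernels $U_2^{ij}(z)$ vanish for $|z|>1$ and may be singular or equal to $+\infty$. The long-range kernel satisfies, for some $s\in[-1,d-2]$,
\begin{gather}\label{eq:decay}
|\nabla^mU_1(z)|\le C_0(1+|z|)^{-s-m},\qquad 1\le m\le p+1,
\end{gather}
where $p$ is an integer depending only on $d$. After the singularity is cut out and put into $U_2$, the periodic (Ewald) version of $r^{-\alpha}$, $\alpha>0$, satisfies \eqref{eq:decay} with $s=\min\{\alpha,d-2\}$. So does that of $-\ln r$, with $\alpha=0$. The case $s=d-2$ thus contains the Coulomb kernel and all kernels of faster decay.

Li, Xu and Zhao \cite{lxz} obtained a cost of $O(1)$ per move with their random-batch Monte Carlo method. It proposes a move by a few Langevin steps in which the force from $U_1$ is estimated on a small random batch, and it uses $U_2$ for a Metropolis test. The subsampled steps do not satisfy detailed balance, so the method has a systematic error. The Coulomb interaction is named in \cite{lxz} as the main application left for later work.

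Three other approaches are known. Multilevel methods evaluate the energy change to a prescribed tolerance in $O(\log N)$ time; see Saunders, Grant and M\"uller \cite{saunders} and, most recently, Gao, Jiang, Liang and Zhou \cite{gao}. M\"uller {\it et al.} \cite{muller} refine hierarchical bounds until the exact Metropolis decision is known, and they also spend $O(\log N)$ time on each accepted move. Secondly, cell-veto and clock methods \cite{kapfer,clock,tartero} replace the Metropolis test by a product of pair tests. They are exact and cost $O(1)$ per veto, but a Coulomb charge in three dimensions meets of order $N^{1/3}$ vetoes per unit displacement, or $\log N$ if the charges are grouped into neutral molecules \cite{faulkner}. Related lower bounds hold for exact minibatch tests that keep no state between moves \cite{zhang}. Thirdly, auxiliary field methods \cite{maggs,rottler} cost $O(N)$ per sweep, but they put the electric field on a grid and run a different chain on an enlarged state space.

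In this paper we remove both the bias and the logarithm. Let $n_u$ be the number of particles in the unit cell $u$, and put
\begin{gather}\label{eq:Sigma}
\Sigma(\bm X):=\sum_un_u^3\ \ge N .
\end{gather}
A sweep with a cell list and a short-range kernel already costs about $\sum_un_u^2$, and $\Sigma$ plays the same role here. It is $O(N)$ in the examples of Section \ref{sec:examples}. For displacements of size at most one, we prove the following bounds on the expected cost of a sweep from any configuration $\bm X$ of finite energy, all preprocessing included.
\begin{itemize}
\item For every kernel \eqref{eq:decay}, a Metropolis sweep that visits the particles cell by cell costs $O(\Sigma)$. If each particle is chosen uniformly at random, the cost is $O(\Sigma+N\log\log N)$. In both cases all decisions are the same as with direct summation (Theorem \ref{thm:metropolis}).
\item For $s=d-2$, a sweep with uniformly chosen particles costs $O(\Sigma)$, for an acceptance rule that satisfies detailed balance exactly and is within a factor $1-o(1)$ of the Metropolis rule (Theorem \ref{thm:batch}).
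\end{itemize}
To our knowledge, no cost of $o(\log N)$ per move was known for Coulomb systems with Metropolis acceptance rates and steps of fixed size.

The main observation is that a bounded move creates a dipole, which changes the energy of another move at distance $r$ by only $O(r^{-d})$ in the Coulomb case. Distant particles can therefore learn of the move late. We let each length scale lag behind by a controlled number of moves, and we correct the resulting error exactly, either on demand or with a random batch. Several of the tools are known. The splitting into scales and the polynomial expansions come from fast multipole and multilevel summation methods \cite{greengard,skeel}, and buffering updates in a tree is standard in data structures \cite{arge}. Refining bounds against a Metropolis threshold drawn in advance is the idea of \cite{muller}. Poisson batches with Taylor control variates appear in \cite{cornish}, and the acceptance rule of Section \ref{sec:batch}, with its implementation by coin flips, is from \cite{goncalves,agrawal}. Our contribution is a delayed multilevel structure whose upkeep and whose exact correction both take constant time per move.

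Let us specify how cost is counted. Arithmetic operations and comparisons of real numbers, $\exp$, $\ln$, a memory access, a uniform random number, a proposed displacement and the integer part of a number of size $N^{O(1)}$ each cost one unit. So does evaluating $V_i$, $U_2^{ij}$, $U_1$ or a derivative of $U_1$ at one point. This is the usual convention under which direct summation costs $O(N)$ per move, and ``exact'' means exact in this model. Constants $C,c$ and those implied by $O(\cdot)$ depend only on $d$, $C_0$ and $\beta$. We may assume that $J$ exceeds any such constant, since otherwise direct summation costs $O(N^2)$ per sweep and $N^2\le L^d\Sigma=O(\Sigma)$.

Section \ref{sec:split} builds the delayed structure and applies it to the Metropolis algorithm. Section \ref{sec:batch} adds random batches. Section \ref{sec:examples} bounds $\Sigma$ for standard models, and Section \ref{sec:conc} concludes.

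\section{Multilevel splitting Monte Carlo method}\label{sec:split}

\subsection{The Markov chains and the splitting}

In a proposal, a particle $i$ at $x=x_i$ is offered the position $x+\xi$, where $\xi$ is drawn from a symmetric distribution on $[-1,1]^d$. Let $\Delta$ be $\beta$ times the resulting change of $H$. The Metropolis rule accepts if $\Delta\le\zeta$, where $\zeta$ is an independent standard exponential variable. A sweep consists of $N$ proposals, in one of two orders.

{\it Random scan ---} The particles are chosen independently and uniformly, as in \cite{lxz}.

{\it Cell scan ---} The origin of the grid is chosen uniformly at random, and the unit cells are visited in depth-first order of the tree of dyadic cubes. In the cell $u$ one makes $n_u$ proposals, each for a uniformly chosen particle of $u$, and rejects those that leave $u$.

A move of the cell scan is reversible with respect to $\pi$ and conserves $n_u$, so the sweep preserves $\pi$. Shifting the grid changes $\Sigma$ by at most a constant factor, and we use coordinates $[0,L)^d$ aligned with the current grid. All cubes below are half-open dyadic cubes. The \emph{neighbors} of a cube are the at most $3^d$ cubes of the same size that touch it on $\bbT$, itself included.

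We will need an upper bound on the number of particles near the one being moved. Let
\[
B_k(x):=\{y\in\bbT:|y-x|\le2^{k+2}\},\qquad N_k(x):=\#\{j:x_j\in B_k(x)\}.
\]

\begin{lemma}\label{lem:density}
Consider a sweep of either kind started from $\bm X$. After $O(N)$ preprocessing, one obtains in $O(1)$ time, for the $t$-th proposal, a number $D=D_t\ge1$ such that in the current configuration
\begin{gather}\label{eq:D}
N_k(x)\le D\,2^{(d+1)k}\quad\text{for all }k\ge0.
\end{gather}
The numbers $D_t$ depend only on $\bm X$, the grid and the chosen labels, and $\bbE\sum_{t=1}^ND_t^2\le C\Sigma(\bm X)$.
\end{lemma}

The proof is given in Appendix \ref{app:density}. Now put
\[
G(z,\xi):=U_1(z+\xi)-U_1(z),\qquad S(x,\xi):=\sum_{j=1}^Nw_jG(x-x_j,\xi).
\]
Then
\begin{gather}\label{eq:Delta}
\Delta=\Delta_0+\beta w_iS(x,\xi),
\end{gather}
where $\Delta_0$ collects the contributions of $V_i$ and $U_2$ and the correction $-\beta w_i^2G(0,\xi)$ for the term $j=i$. A cell list gives $\Delta_0$ in time $O(D)$. If $\Delta_0=+\infty$, the proposal is rejected at once.

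Fix a smooth cutoff $\psi$ that equals one for $|z|\le1/2$ and is supported in $|z|<1$. Let $\psi_k(z)=\psi(2^{-k}z)$ for $k<J$ and $\psi_J\equiv1$. Given an integer $K_0$ with $20\le K_0<J$, we split $G=\sum_{k=K_0}^JG_k$, where
\[
G_{K_0}:=\psi_{K_0}G,\qquad G_k:=(\psi_k-\psi_{k-1})G\quad(k>K_0).
\]
Correspondingly $S=\sum_kS_k$. Set
\begin{gather}\label{eq:param}
\gamma:=d-2-s\in[0,d-1],\qquad\eta:=\frac1{16d},\qquad p:=\frac{2d+5}{\eta},\qquad\ell_k:=2^{\lceil(1-\eta)k\rceil}\le2^k .
\end{gather}
For $k>K_0$ the function $G_k$ is supported in $2^{k-2}\le|z|\le2^k$. By \eqref{eq:decay} and the product rule,
\begin{gather}\label{eq:Gk}
|\nabla_zG_k|\le C2^{-(d-\gamma)k},\qquad|\nabla^p_{z,\xi}G_k|\le C2^{-(s+p)k}\le C2^{-(p-1)k}.
\end{gather}

Let $a,b$ be cubes of side $\ell_k$ with centers $z_a,z_b$. For $x\in a$ and $y\in b$, define $\wt G_k(x,\xi;y)$ as the Taylor polynomial of degree $p-1$ of the periodic function $G_k$ about $(z_a-z_b,0)$, evaluated at $(x-y,\xi)$. On each pair of cubes this is a polynomial in $(x,\xi,y)$ whose coefficients are computed in $O(1)$ time. It vanishes if $|x-y|>2^{k+1}$. By \eqref{eq:Gk},
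\begin{gather}\label{eq:taylor}
|G_k(x-y,\xi)-\wt G_k(x,\xi;y)|\le C2^{-(p-1)k}\ell_k^p\le C2^{-(2d+4)k}.
\end{gather}
Together with the first bound in \eqref{eq:Gk}, this gives
\begin{gather}\label{eq:dipole}
|\wt G_k(x,\xi;y')-\wt G_k(x,\xi;y)|\le C2^{-(d-\gamma)k}\qquad\text{if }|y'-y|\le1,
\end{gather}
even when $y$ and $y'$ lie in different cubes. Put
\[
\wt S_k(x,\xi):=\sum_jw_j\wt G_k(x,\xi;x_j),\qquad T_k:=S_k-\wt S_k .
\]
By \eqref{eq:D} and \eqref{eq:taylor},
\begin{gather}\label{eq:Tk}
|T_k|\le CD\,2^{-(d+3)k},\quad\text{and the cell list gives $T_k$ exactly in time }O(D\,2^{(d+1)k}).
\end{gather}

\subsection{Delayed updates}

Keeping every $\wt S_k$ up to date would take at least one operation per level and move. Instead, we pass the moves on in groups.

A \emph{record} on a cube $c$ of side at least one is a set of accepted moves $y\to y'$ with $y\in c$. We identify it with the signed measure $\nu=\sum w(\delta_{y'}-\delta_y)$, where $w$ is the weight of the particle moved. We store only the number $|\nu|$ of moves and the moments $\int_{c'}y^\alpha\,d\nu$ of degree less than $p$ over each neighbor $c'$ of $c$. In $O(1)$ time a record can be merged into a record on any cube containing $c$. A move is never divided between two records, even if it crosses a face of $c$, so \eqref{eq:dipole} applies to every record.

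Suppose that $c$ has side at most $\ell_k$. Then $\nu[\wt G_k](x,\xi):=\int\wt G_k(x,\xi;y)\,d\nu(y)$ is a polynomial in $(x,\xi)$ for $x$ in any cube of side $\ell_k$, and the stored moments give this polynomial in $O(1)$ time. Moreover,
\begin{gather}\label{eq:record}
|\nu[\wt G_k]|\le C|\nu|\,2^{-(d-\gamma)k},\qquad\nu[\wt G_k](x,\xi)=0\ \text{ unless }c\subset B_k(x).
\end{gather}

Let $K_0\le K<K'$ be integers with $K<J$. The \emph{band} $(K,K']$ consists of the levels $K<k\le\min\{K',J\}$. Its parameters are
\[
h:=\ell_K,\qquad\delta:=K'\,2^{-(d-1/4)K},\qquad W_k:=(2^k/\ell_k)^d .
\]
Cubes of side $h$ are called \emph{base cubes}, and $\delta$ is the density of moves that may be kept waiting. Since $\ell_k^d\ge2^{(d-1/16)k}$, we have for all levels of the band
\begin{gather}\label{eq:slack}
\frac1{\delta h^d}\le\frac{2^{-K/8}}{K'},\qquad\frac{W_k}{\delta\ell_k^d}\le\frac{2^{-K/8}}{K'} .
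\end{gather}

For each base cube $c$, the band stores a record $\nu_c$ and a polynomial $P_c(x,\xi)$. For each level $k$ and each cube $a$ of side $\ell_k$, it stores a record $\nu_{k,a}$, a polynomial $Q_{k,a}(x,\xi)$ and a counter. Initially $P_c$ is the restriction of $\sum_k\wt S_k$ to $x\in c$, the sum being over the band, and everything else is zero. The band is \emph{fed} with records on base cubes, each of at most $\delta h^d$ moves. A record on $c$ is processed as follows.

{\it Step 1 ---} Merge it into $\nu_c$. If now $|\nu_c|\ge\delta h^d$, then for every level $k$ merge $\nu_c$ into $\nu_{k,b}$, where $b\supset c$, and afterwards empty $\nu_c$.

{\it Step 2 ---} Whenever this makes $|\nu_{k,b}|\ge\delta\ell_k^d$, go through the $O(W_k)$ cubes $a$ of side $\ell_k$ within distance $2^{k+2}$ of $b$. Add to $Q_{k,a}$ the restriction of $\nu_{k,b}[\wt G_k]$ to $a$, and increase the counter of $(k,a)$ by one. Afterwards empty $\nu_{k,b}$.

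{\it Step 3 ---} Whenever the counter of $(k,a)$ reaches $W_k$, add $Q_{k,a}$ to $P_{c'}$ for every base cube $c'\subset a$. Then reset $Q_{k,a}$ and the counter to zero.

\begin{lemma}\label{lem:band}
Let $\wt S_k$ refer to the configuration produced by the moves fed so far. Let $c$ be the base cube containing $x$, and $a=a(k)$ the cube of side $\ell_k$ containing $x$. Then, with sums over the levels of the band,
\begin{gather}\label{eq:invariant}
\sum_k\wt S_k=P_c+\sum_kR_k,\qquad R_k:=Q_{k,a}+\sum_b\nu_{k,b}[\wt G_k]+\sum_{c'}\nu_{c'}[\wt G_k],
\end{gather}
at $(x,\xi)$. The terms satisfy
\begin{gather}\label{eq:terms}
|Q_{k,a}|,\quad\Big(\frac{2^k}{\ell_k}\Big)^d|\nu_{k,b}[\wt G_k]|,\quad\Big(\frac{2^k}{h}\Big)^d|\nu_{c'}[\wt G_k]|\ \le\ C\delta\,2^{\gamma k}.
\end{gather}
Hence $|R_k|\le C\delta2^{\gamma k}$, and $R_k$ can be evaluated in time $O((2^k/h)^d)$.

Given the moments of $\sum_jw_j\delta_{x_j}$ over all cubes, the band is initialized in time and memory $O(\delta L^d)$. Feeding it $F$ records with at most $N$ moves in all takes time $O(F+2^{-K/8}N)$.
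\end{lemma}

\begin{proof}
The identity \eqref{eq:invariant} holds initially. Merging a new record $\nu$ into a base record adds $\sum_k\nu[\wt G_k]$ to both sides. Every other operation transfers a quantity from one term of the right side to another.

Between two feedings, $|\nu_{c'}|<\delta h^d$ and $|\nu_{k,b}|<\delta\ell_k^d$. With \eqref{eq:record}, this gives the last two bounds in \eqref{eq:terms}. A record emptied in Step 1 has at most $2\delta h^d$ moves, so one emptied in Step 2 has at most $3\delta\ell_k^d$. The polynomial $Q_{k,a}$ comes from fewer than $W_k$ such records, and thus from at most $3\delta2^{dk}$ moves. This gives the first bound. By \eqref{eq:record}, only the $O((2^k/\ell_k)^d)$ cubes $b$ and the $O((2^k/h)^d)$ cubes $c'$ inside $B_k(x)$ contribute to $R_k$. The two claims on $R_k$ follow.

To initialize level $k$, we compute the polynomial $\wt S_k$ on each of the $(L/\ell_k)^d$ cubes from the moments of $O(W_k)$ nearby cubes, and add it to the base cubes inside. This costs $O(W_kL^d/\ell_k^d+L^d/h^d)$, which is $O(\delta L^d/K')$ by \eqref{eq:slack}. There are at most $K'$ levels.

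For the running time, fix a level $k$. Base records are emptied at most $N/(\delta h^d)$ times, at cost $O(1)$ for this level. Step 2 is executed at most $N/(\delta\ell_k^d)$ times, at cost $O(W_k)$. Each execution makes $O(W_k)$ counter increments, and each execution of Step 3 uses up $W_k$ of them. So Step 3 is executed $O(N/(\delta\ell_k^d))$ times, at cost $O((\ell_k/h)^d)$. The total for the level is
\[
O\Big(\frac N{\delta h^d}+\frac{NW_k}{\delta\ell_k^d}\Big)=O\Big(\frac{2^{-K/8}N}{K'}\Big)
\]
by \eqref{eq:slack}. We sum over the levels and add $O(1)$ for each record fed.
\end{proof}

The moments over all cubes are found in time $O(N+L^d)=O(N)$ by one upward pass through the dyadic tree, and they serve all bands.

\subsection{Exact Metropolis decisions}

The corrections $R_k$ and $T_k$ are expensive, but they seldom affect the decision. The next lemma quantifies this for the procedure of \cite{muller}.

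\begin{lemma}\label{lem:lazy}
Suppose that $\Delta=\wt\Delta+\sum_{K_0<k\le J}(\alpha_k+\alpha_k')$, where $\wt\Delta$ is known, $|\alpha_k|\le\varepsilon_k$ and $|\alpha'_k|\le\varepsilon'_k$. Suppose that $(\varepsilon_k)$ and $(\varepsilon'_k)$ are known geometric sequences with ratios at most $2^{-1/2}$. Then one can decide whether $\Delta\le\zeta$ while evaluating $\alpha_k$ with probability at most $32\varepsilon_k$ and $\alpha'_k$ with probability at most $32\varepsilon'_k$. The remaining work is $O(1)$, plus $O(1)$ per evaluated term.
\end{lemma}

\begin{proof}
Each list is evaluated in increasing order of $k$, and the evaluated terms are added to $\wt\Delta$. Put $e=4\varepsilon_k$ if $\alpha_k$ is next in the first list, and $e=0$ if that list is exhausted. Define $e'$ likewise. The current estimate is within $e+e'$ of $\Delta$. If its distance from $\zeta$ exceeds $e+e'$, or if both lists are exhausted, the decision is known. Otherwise we evaluate the next term of the first list if $e\ge e'$, and of the second if not. Thus $\alpha_k$ is evaluated only if $|\Delta-\zeta|\le2(e+e')\le16\varepsilon_k$. Since the density of $\zeta$ is at most one, this has probability at most $32\varepsilon_k$. The same argument applies to $\alpha'_k$.
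\end{proof}

\begin{theorem}\label{thm:metropolis}
Assume \eqref{eq:decay} for some $s\in[-1,d-2]$, and let $\bm X$ be any configuration of finite energy. A Metropolis sweep from $\bm X$ can be carried out with $O(N)$ memory in expected time
\begin{enumerate}
\item[(i)] $O(\Sigma(\bm X)+N\log\log N)$ for the random scan;
\item[(ii)] $O(\Sigma(\bm X))$ for the cell scan.
\end{enumerate}
Given the same random numbers, it produces the same configurations as direct summation.
\end{theorem}

\begin{proof}
Take $K_0=20$ and $K_m=\lceil(1+\eta)K_{m-1}\rceil$. The levels above $K_0$ are covered by the bands $(K_{m-1},K_m]$, $1\le m\le B$, with $B=O(\log J)=O(\log\log N)$. Each such band $(K,K']$ has $\delta\le C2^{-K/2}$. By Lemma \ref{lem:band}, all bands together therefore need $O(N)$ memory, and $O(N)$ time plus $O(1)$ per record fed.

For a level $k$ of the band $(K,K']$ we have $d(k-K)\le K/16+d$, and in particular $K\ge\frac{16}{17}(k-1)$. Since $\gamma\le d-1$,
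\begin{gather}\label{eq:thin}
\delta2^{\gamma k}\le CK\,2^{-3K/4+K/16}\le C2^{-k/2},\qquad(2^k/h)^d\le C2^{K/8}\le C2^{k/8}.
\end{gather}
So $|R_k|\le C2^{-k/2}$, and $R_k$ is evaluated in time $O(2^{k/8})$.

(i) Feed every accepted move to all bands at once, as a record of one move. This is allowed, since $\delta h^d\ge1$. For a proposal, let $\Pi$ be the sum over the bands of the polynomials $P_c$ with $x\in c$. By \eqref{eq:Delta} and \eqref{eq:invariant},
\begin{gather}\label{eq:decomp}
\Delta=\Delta_0+\beta w_i\big(S_{K_0}+\Pi\big)+\beta w_i\sum_{k>K_0}(R_k+T_k).
\end{gather}
We compute $\Delta_0$ and $S_{K_0}$ by direct summation in time $O(D)$, and $\Pi$ in time $O(B)$. Then we apply Lemma \ref{lem:lazy} with $\alpha_k=\beta w_iR_k$ and $\alpha'_k=\beta w_iT_k$. The decision is exact. By \eqref{eq:thin} and \eqref{eq:Tk}, its expected cost is at most
\[
C+C\sum_k\Big(2^{-k/2}\,2^{k/8}+D\,2^{-(d+3)k}\cdot D\,2^{(d+1)k}\Big)\le CD^2 .
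\]
Summing over the proposals with Lemma \ref{lem:density} gives $O(\Sigma+NB)$.

(ii) The term $NB$ came only from feeding the bands and forming $\Pi$. In the cell scan both can be postponed. Give the band $m$ the period $\tau_m=2^{\lfloor K_{m-1}/8\rfloor}$, an inbox $\mu_m$, which is a record on one of its base cubes, and a polynomial $\Pi_m$. Put $\Pi_{B+1}=0$. An accepted move is put into $\mu_1$ only.

Call band $m$ \emph{due} at the $t$-th proposal if $t=1$, if $\tau_m$ divides $t$, or if this proposal and the previous one start in different base cubes of band $m$. Since $\tau_m$ divides $\tau_{m+1}$ and the base cubes are nested, the due bands are $1,\dots,m_t$ for some $m_t\ge0$. Before testing the proposal we do two things. First, for $m=1,\dots,m_t$, we feed $\mu_m$ to band $m$, merge it into $\mu_{m+1}$ if $m<B$, and empty it. Second, for $m=m_t,\dots,1$, we set $\Pi_m=P_c+\Pi_{m+1}$, where $c$ is the base cube of band $m$ that contains $x$.

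A band that is not due has the same data and the same current base cube as before. Hence $\Pi_1=\Pi$ at every proposal. The moves not yet fed to band $m$ are those in $\mu_1,\dots,\mu_m$. They were all made since band $m$ was last due. So they start in a single base cube of that band, and there are at most $\tau_m$ of them. As $\tau_m\le\delta h^d$ by \eqref{eq:slack}, the records fed are admissible.

For a level $k$ of band $m$, the identity \eqref{eq:decomp} remains true if we add $\sum_{m'\le m}\mu_{m'}[\wt G_k]$ to $R_k$. This sum is $O(\delta2^{\gamma k})$ by \eqref{eq:record}, and it is evaluated in time $O(m)=O(k)$. The bounds on the size and cost of $R_k$ are thus unchanged. Finally, a depth-first scan enters each cube at most once. With $h_m$ the side of the base cubes of band $m$, the number of records fed and the remaining bookkeeping are therefore bounded by a constant times
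\[
N+\sum_tm_t\le N+\sum_{m=1}^B\Big(\frac N{\tau_m}+\frac{L^d}{h_m^d}\Big)\le CN .
\]
This replaces the term $NB$, and (ii) follows.
\end{proof}

\begin{remark}\label{rem:sum}
The energy may contain a fixed number of long-range terms with different weights and kernels, such as a Coulomb term and a dispersion term. One keeps a copy of the data for each and adds up the corresponding quantities. This applies to Section \ref{sec:batch} as well.
\end{remark}

\section{Random batch sampling algorithm}\label{sec:batch}

In the random scan successive proposals are far apart, so every move has to visit every band. To reach constant cost we need a bounded number of bands. Throughout this section $s=d-2$, that is, $\gamma=0$. The bounds \eqref{eq:terms} then do not grow with $k$, and a band can be exponentially wide. Its corrections $R_k$ become too expensive to evaluate, but they can be sampled.

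\subsection{Estimating the energy change with random batches}

For a small constant $c_0>0$, take
\begin{gather}\label{eq:wide}
K_0=\lfloor c_0\log_2J\rfloor,\qquad K_1=\lceil2^{K_0/4}\rceil,\qquad K_2=\lceil2^{K_1/4}\rceil .
\end{gather}
For large $J$ we have $20\le K_0<K_1<J\le K_2$. So the two bands $(K_0,K_1]$ and $(K_1,K_2]$ cover all levels above $K_0$. Each of them satisfies
\begin{gather}\label{eq:widedelta}
K'\delta\le(K')^2\,2^{-3K/4}\le C2^{-K/4}.
\end{gather}
We feed every accepted move to both. By Lemma \ref{lem:band}, this costs $O(N)$ per sweep, initialization included.

The range of the lowest level now grows slowly with $N$, so it can no longer be summed directly at every move. However, a coarse table of $S_{K_0}$ on one cube fits into a single integer of $O(\log N)$ bits. We use the familiar device of packing small numbers into one word.

\begin{lemma}\label{lem:pack}
Let $M=2^{(2d+4)K_0}$, and let $c_0$ be small enough. With $O(N)$ preprocessing and $O(1)$ time per accepted move, one can obtain in $O(1)$ time, whenever $N_{K_0}(x)\le M$, a number $\wt S_{K_0}(x,\xi)$ such that
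\[
|S_{K_0}(x,\xi)-\wt S_{K_0}(x,\xi)|\le CN_{K_0}(x)/M .
\]
\end{lemma}

\begin{proof}
Put $\lambda=2^{K_0}\le J^{c_0}$. By \eqref{eq:decay}, $G_{K_0}$ is bounded by an integer constant $C_1$ and is Lipschitz in $(z,\xi)$ with constant $C$. A hat denotes rounding each coordinate down to a multiple of $1/M$. Let $a$ be a cube of side $\lambda$, and $a^*$ the union of its neighbors. For $x\in a$, only particles in $a^*$ contribute to $S_{K_0}$.

Number the possible pairs $(\hat x-z_a,\hat\xi)$ by $e=0,\dots,E-1$, where $E\le\lambda^C$. Put $Z=2C_1M^2+1$. To a particle of weight $w$ at $y\in a^*$ assign the integer
\[
I(y,w)=\sum_{e<E}g_eZ^e,\qquad g_e=\Big\lfloor M\big(\hat w\,G_{K_0}(\hat x-\hat y,\hat\xi)+C_1\big)\Big\rfloor\in[0,2C_1M].
\]
It depends only on $(\hat y-z_a,\hat w)$, so one table, computed in time $\lambda^C$, serves all cubes. Also $\log_2Z^E\le\lambda^C$. These exponents do not depend on $c_0$, and we choose $c_0$ so that $\lambda^C\le J$. Then $I(y,w)<Z^E\le L$.

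For each $a$ we store the number $N_a$ of particles in $a^*$ and the sum $I_a\le NL$ of their integers. A move changes $O(1)$ of these sums, each by subtracting or adding table entries. If $x\in a$ and $N_{K_0}(x)\le M$, then $N_a\le M$, so no carry occurs when the integers are added in base $Z$. The $e$-th digit of $I_a$ is then the sum of the $g_e$ over the particles in $a^*$, and it is extracted with two integer divisions. We divide it by $M$ and subtract $C_1N_a$ to obtain $\wt S_{K_0}$. Each particle contributes an error $O(1/M)$.
\end{proof}

\begin{lemma}\label{lem:estimator}
For every proposal with $\Delta_0<\infty$, one can compute a number $\wt\Delta$ in time $O(D^2)$, and draw independent copies of a random variable $Y$ in expected time $O(D^2)$ each, such that
\begin{gather}\label{eq:Y}
\bbE Y=\Delta-\wt\Delta,\qquad|Y|\le\Lambda:=C2^{-K_0/4}.
\end{gather}
\end{lemma}

\begin{proof}
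We first treat the approximation errors, with a single-term estimator as in \cite{rhee}. For $K_0\le k\le J$ put $\theta_k=D\,2^{-(d+2)k}$, and call the level $k$ \emph{crowded} if $\theta_k>1/2$. If $K_0$ is crowded, we sum $S_{K_0}$ directly and put $\wt S_{K_0}=S_{K_0}$. If it is not, then $N_{K_0}(x)\le2^{(2d+3)K_0}\le M$ by \eqref{eq:D}, and we take $\wt S_{K_0}$ from Lemma \ref{lem:pack}. In both cases $T_{K_0}:=S_{K_0}-\wt S_{K_0}$ satisfies \eqref{eq:Tk}. Let $\Pi$ be the sum of the two polynomials $P_c$ with $x\in c$, and set
\[
\wt\Delta:=\Delta_0+\beta w_i\Big(\wt S_{K_0}+\Pi+\sum_{k\text{ crowded}}T_k\Big).
\]
By \eqref{eq:Delta} and \eqref{eq:invariant},
\[
\Delta-\wt\Delta=\beta w_i\Big(\sum_{k\text{ not crowded}}T_k+\sum_{k>K_0}R_k\Big).
\]

The $\theta_k$ of the levels that are not crowded form a geometric sequence with sum less than one. Let $Y_0=T_k/\theta_k$ with probability $\theta_k$ for each such level, and $Y_0=0$ otherwise. The level is drawn by inversion in $O(1)$ time. Then $\bbE Y_0$ is the first sum above, and $|Y_0|\le C2^{-K_0}$ by \eqref{eq:Tk}. Both the expected cost of $Y_0$ and the cost of the crowded levels are at most
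\[
C+C\sum_k\theta_k\,D\,2^{(d+1)k}\le CD^2 .
\]

It remains to sample the delayed moves. For band $m\in\{1,2\}$, choose one of its $n_m$ levels $k$ uniformly. Then choose $y$ uniformly in $B_k(x)$, which has volume $v_k\le C2^{dk}$. Let $b$ be the cube of side $\ell_k$ and $c'$ the base cube that contain $y$, and put
\[
Y_m:=n_m\Big(Q_{k,a}+\frac{v_k}{\ell_k^d}\,\nu_{k,b}[\wt G_k]+\frac{v_k}{h^d}\,\nu_{c'}[\wt G_k]\Big)(x,\xi).
\]
This takes $O(1)$ time. Every cube that contributes to $R_k$ lies entirely in $B_k(x)$, so it is selected with probability equal to its volume divided by $v_k$. Hence $\bbE Y_m$ is the sum of the $R_k$ over the band. By \eqref{eq:terms} with $\gamma=0$ and \eqref{eq:widedelta}, $|Y_m|\le CK'\delta\le C2^{-K_0/4}$. Thus $Y=\beta w_i(Y_0+Y_1+Y_2)$ satisfies \eqref{eq:Y}.
\end{proof}

\subsection{The algorithm and its properties}

For an integer $r\ge1$, consider the acceptance probability \cite{agrawal}
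\begin{gather}\label{eq:Ar}
A_r(\Delta):=\frac{e^{-\Delta}+e^{-2\Delta}+\dots+e^{-r\Delta}}{1+e^{-\Delta}+\dots+e^{-r\Delta}} .
\end{gather}
For $r=1$ this is Barker's rule, and it tends to the Metropolis rule as $r\to\infty$. Algorithm \ref{alg:main} accepts with exactly this probability, although it never computes $\Delta$.

\begin{algorithm}[H]
\caption{(One sweep of exact random-batch Monte Carlo)}\label{alg:main}
\begin{algorithmic}[1]
\State Draw labels $i_1,\dots,i_N$ independently and uniformly. Build the cell list, the two bands, and the data of Lemmas \ref{lem:density} and \ref{lem:pack}
\For{$t=1,\dots,N$}
\State Draw $\xi$ for particle $i_t$. If $\Delta_0=+\infty$, go to the next $t$. Otherwise compute $\wt\Delta$
\Repeat
\State Draw $q\in\{0,\dots,r\}$ with probability proportional to $e^{q(\Lambda-\wt\Delta)}$
\State Draw a batch of independent copies of $Y$, whose size is Poisson with mean $2q\Lambda$
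\State Let each copy veto, independently, with probability $(\Lambda+Y)/(2\Lambda)$
\Until{there is no veto}
\State If $q\ge1$, move the particle and update the cell list, the bands and the packed integers
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
Assume \eqref{eq:decay} with $s=d-2$, and let $1\le r\le(\log_2L)^{c_0/4}$. Started from any configuration $\bm X$ of finite energy, Algorithm \ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] Its trajectory has exactly the law of $N$ steps of the random-scan chain with acceptance probability $A_r(\Delta)$. This chain satisfies detailed balance with respect to $\pi$.
\item[(ii)] Every proposal is accepted with at least $r/(r+1)$ times its Metropolis probability. In particular, the spectral gap is at least $r/(r+1)$ times that of the random-scan Metropolis chain with the same proposals.
\item[(iii)] It uses $O(N)$ memory and expected time $O(\Sigma(\bm X))$, uniformly in $r$.
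\end{enumerate}
\end{theorem}

\begin{proof}
Condition on all labels, on the past and on the current displacement. Given $q$, the number of vetoes in one round is Poisson with mean
\[
2q\Lambda\cdot\frac{\Lambda+\bbE Y}{2\Lambda}=q(\Lambda+\Delta-\wt\Delta).
\]
The probability that a round draws $q$ and has no veto is therefore proportional to
\[
e^{q(\Lambda-\wt\Delta)}\,e^{-q(\Lambda+\Delta-\wt\Delta)}=e^{-q\Delta}.
\]
The rounds are independent, so the final value of $q$ has law proportional to $e^{-q\Delta}$. The move is thus accepted with probability $A_r(\Delta)$, whatever the state of the stored data and the future labels. Multiplying the numerator and denominator of $A_r(-\Delta)$ by $e^{-r\Delta}$ shows that
\begin{gather}\label{eq:balance}
A_r(\Delta)=e^{-\Delta}A_r(-\Delta).
\end{gather}
Since the proposals are symmetric, this is detailed balance, and (i) follows.

For $\Delta\le0$ the denominator in \eqref{eq:Ar} is at least $r+1$, so $A_r(\Delta)\ge r/(r+1)$. By \eqref{eq:balance},
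\[
A_r(\Delta)\ge\frac r{r+1}\min\{1,e^{-\Delta}\}\qquad\text{for all }\Delta .
\]
The Dirichlet form $\frac12\bbE\,|f(\bm X_1)-f(\bm X_0)|^2$, with $\bm X_0\sim\pi$, is an integral of the acceptance probability against a nonnegative weight. The variational formula for the spectral gap now gives (ii).

Finally, $\Lambda\le CJ^{-c_0/4}$ by \eqref{eq:wide}, so $r\Lambda\le C$. The truncated geometric variable $q$ is drawn by inversion in $O(1)$ time, and the mean batch size is at most $2r\Lambda$. By Lemma \ref{lem:estimator}, a round has expected cost $O(D^2)$. It is the last round with probability at least $e^{-2r\Lambda}\ge c$. By Wald's identity, a proposal has expected cost $O(D^2)$. Initialization and all updates cost $O(N)$ by Lemmas \ref{lem:band} and \ref{lem:pack}. Lemma \ref{lem:density} completes the proof.
\end{proof}

We add three comments.
\begin{enumerate}
\item The batches in \cite{lxz} sample the whole long-range force. For Coulomb charges at fixed density, the absolute values of its terms add up to order $N^{1/d}$. Our batches sample only the error of a stored approximation, and the corresponding bound $\Lambda$ tends to zero. This is why the steps need not shrink with $N$.
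\item The packing in Lemma \ref{lem:pack} saves only an iterated logarithm. Without it, take $K_0=20$, sum $S_{K_0}$ directly, and continue the recursion $K_m=\lceil2^{K_{m-1}/4}\rceil$. This gives $O(\log^*N)$ bands, and the bounds \eqref{eq:widedelta} still have a bounded sum. For fixed $r$, the same proof gives the cost $O(\Sigma+N\log^*N)$.
\item The parameters \eqref{eq:param} were chosen to keep the proofs short, and the resulting constants are very large. The theorems concern asymptotic cost. We have not implemented the algorithms and claim no speedup over \cite{gao,saunders} at practical sizes. Those methods also allow displacements of any length.
\end{enumerate}

\section{Examples}\label{sec:examples}

The data are rebuilt at the start of each sweep. So the bounds above give $O(1)$ expected time per move over a whole run, or $O(\log\log N)$ in Theorem \ref{thm:metropolis}(i), as soon as
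\begin{gather}\label{eq:moment}
\bbE\,\Sigma\le CN\qquad\text{at the start of every sweep.}
\end{gather}
We verify this for the main models, at every temperature. In this section $C_0^{-1}\le N/L^d\le C_0$.

The condition \eqref{eq:decay} follows from scaling. Up to an additive constant, the periodic version of $\|z\|_2^{-\alpha}$ equals $\|z\|_2^{-\alpha}+L^{-\alpha}g(z/L)$ for $|z|\le L/2$, with $g$ smooth and independent of $L$. We put $\psi(z)\|z\|_2^{-\alpha}$ into $U_2$. The derivatives of order $m\ge1$ of the rest are $O((1+|z|)^{-\alpha-m})$. The logarithm is treated in the same way, with $\alpha=0$.

\subsection{One-component plasmas and the Dyson log-gas}

Let $H=\sum_{i<j}U(x_i-x_j)$. For $d\ge2$, $U$ is the periodic Coulomb kernel, so that $-\nabla^2U=c_d(\delta_0-L^{-d})$. For $d=1$, $U(z)=-\ln|1-e^{2\pi\mathrm{i}z/L}|$, which gives the circular analogue of the first example in \cite{lxz}. In both cases \eqref{eq:decay} holds with $s=d-2$. The following argument is a simple case of the isotropic averaging used by Thoma \cite{thoma}.

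\begin{proposition}
For every $\beta>0$ one has $\bbE_\pi\Sigma\le CN$. Hence \eqref{eq:moment} holds if the initial law is at most a constant multiple of $\pi$.
\end{proposition}

\begin{proof}
There is a probability measure $\kappa$ on $\bbT$ such that
\begin{gather}\label{eq:mean}
U-U*\kappa\ge c\,\mathbf 1_{\{|z|\le1\}}-CL^{-d}.
\end{gather}
For $d\ge2$ this follows from Newton's theorem, with $\kappa$ uniform on the Euclidean ball of radius $2\sqrt d$. For $d=1$ take the Poisson kernel with parameter $\varrho=1-1/L$. Then
\[
U-U*\kappa=\tfrac12\ln\big(\varrho+L^{-2}|1-e^{2\pi\mathrm{i}z/L}|^{-2}\big),
\]
which also satisfies \eqref{eq:mean}.

Let $\Phi=\sum_{j\ge2}U(\cdot-x_j)$, and let $n(x)$ count the $j\ge2$ with $|x-x_j|\le1$. By \eqref{eq:mean} and Jensen's inequality,
\[
e^{c\beta n(x)}e^{-\beta\Phi(x)}\le Ce^{-\beta(\Phi*\kappa)(x)}\le C\,(e^{-\beta\Phi}*\kappa)(x).
\]
Integrate over $x=x_1$, and then over $x_2,\dots,x_N$ with their Boltzmann weight. This gives $\bbE_\pi e^{c\beta n(x_1)}\le C$. By symmetry, $\bbE_\pi\Sigma\le N\,\bbE_\pi(1+n(x_1))^2\le CN$. A law bounded by a multiple of $\pi$ keeps this bound under any chain that preserves $\pi$.
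\end{proof}

\subsection{Electrolytes and Lennard-Jones fluids}

In the primitive model of an electrolyte, the ions are charged hard spheres of fixed diameter. Then $n_u$ is bounded, and \eqref{eq:moment} holds for every admissible initial configuration. In particular, the cost bounds hold far from equilibrium.

For soft cores, let $d=3$ and
\[
H=\sum_{i<j}\big[w_iw_jU(x_i-x_j)+U_{LJ}(x_i-x_j)\big].
\]
Here $U$ is the periodic Coulomb kernel with mean zero, and $U_{LJ}$ is the sum of $4(r^{-12}-r^{-6})$ over all periodic images, with no cutoff. Remark \ref{rem:sum} applies. The choice $w_i=0$ gives the second example in \cite{lxz}. For a density $f$ with respect to the uniform probability measure on $\bbT^N$, let
\[
\mathcal F(f):=\beta\int Hf+\int f\ln f
\]
be its free energy.

\begin{proposition}
If the initial law satisfies $\mathcal F\le CN$, then \eqref{eq:moment} holds. This is the case for $\pi$ and for a randomly perturbed lattice.
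\end{proposition}

\begin{proof}
Let $\kappa$ be uniform on the Euclidean ball of radius $1/2$. The kernel $U*\kappa*\kappa$ is bounded and positive definite, so its pair energy is at least $-CN$. It differs from $U$ by at most $C|z|^{-1}\mathbf 1_{\{|z|\le1\}}+CL^{-3}$. With $r_{ij}=|x_i-x_j|$, we obtain
\[
H\ge c\sum_{i<j:\ r_{ij}\le1}r_{ij}^{-12}-C\sum_{i<j}(1+r_{ij})^{-6}-CN .
\]
The second sum is at most $C\sum_un_u^2$. For the first, divide each cell with $n_u\ge2$ into $\lfloor(n_u/2)^{1/3}\rfloor^3$ equal cubes. At least $n_u/2$ pairs share such a cube, so the cell contributes at least $cn_u^5$. It follows that $H\ge c\Sigma-CN$.

Up to an additive constant, $\mathcal F$ is the relative entropy with respect to $\pi$. It therefore does not increase under a chain that preserves $\pi$. Since $\int f\ln f\ge0$, we get $\bbE H\le CN$ after every sweep, and \eqref{eq:moment} follows.

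For the last claim, take the cubic lattice of spacing $\ell=L/\lceil N^{1/3}\rceil$. Assign the particles to distinct sites uniformly at random, and displace them independently and uniformly within cubes of side $\ell/4$. The entropy term and the Lennard-Jones energy are $O(N)$. The expected product of the charges at two distinct sites is the same for all pairs, and at most one in absolute value. The sum of $U(z+v)$ over all sites $v$ is the mean-zero Coulomb kernel of period $\ell$, so $\sum_{v\ne0}U(z+v)=O(1)$ for $|z|\le\ell/4$. The expected Coulomb energy is thus $O(N)$ as well. Finally, $\pi$ minimizes $\mathcal F$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For moves of bounded length and bounded local density, long-range interactions need not raise the order of the cost of Monte Carlo sampling. With delayed multilevel updates, exact Metropolis decisions take $O(1)$ expected time in a cell scan and $O(\log\log N)$ in a random scan, for every inverse power kernel. For Coulomb systems, random batches drawn from the delayed updates give a random-scan chain with $O(1)$ cost per move, exact detailed balance and asymptotically the Metropolis acceptance rates. This is the cost sought in \cite{lxz}, with no systematic error.

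Our results concern the cost of a move and the comparison with the Metropolis chain. They do not bound the number of sweeps needed to reach equilibrium. We also do not know whether the term $N\log\log N$ in Theorem \ref{thm:metropolis}(i) can be removed while keeping both the random scan and the Metropolis rule itself.

\appendix

\section{Proof of Lemma \ref{lem:density}}\label{app:density}

Let $x_j^0$ be the positions at the start of the sweep. In the random scan we draw all $N$ labels in advance, and let $m_j$ be the number of times that $j$ occurs. In the cell scan we put $m_j=1$. In both cases particle $j$ stays within distance $m_j$ of $x_j^0$ during the sweep. Put $\omega_j=(1+m_j)^{d+1}$ and $\phi(z)=(1+|z|)^{-d-1}$. At any time,
\[
1+|x_i^0-x_j^0|\le(1+|x_i-x_j|)(1+m_i)(1+m_j),
\]
and therefore
\begin{gather}\label{eq:Nk}
N_k(x_i)\le C2^{(d+1)k}\sum_j\phi(x_i-x_j)\le C2^{(d+1)k}\,\omega_i\sum_j\omega_j\,\phi(x_i^0-x_j^0).
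\end{gather}

For a unit cell $u$, let $\sigma_k(u)$ be the sum of the $\omega_j$ over those $j$ for which $x_j^0$ lies in a neighbor of the cube of side $2^k$ containing $u$. Put
\[
F(u):=\sum_{k=0}^J2^{-(d+1)k}\sigma_k(u).
\]
One upward and one downward pass through the dyadic tree give all $F(u)$ in time $O(N+L^d)$. A particle at distance $r$ from a point $x\in u$ is counted in $\sigma_k(u)$ if $2^k\ge r$, and is not counted if $2^{k+1}<r$. So $F(u)$ is comparable to $\sum_j\omega_j\phi(x-x_j^0)$. If the $t$-th proposal concerns particle $i$, with $x_i^0\in u$, we set $D_t=C\omega_iF(u)$. By \eqref{eq:Nk}, this satisfies \eqref{eq:D} for a suitable $C$.

Let $\Omega_u=\sum_{j:\,x_j^0\in u}\omega_j^3$. Then $F\le C\,\phi*\Omega$, where the convolution is over unit cells. In either scan, the sum of $\omega_i^2$ over the proposals whose particle started in $u$ is at most $\Omega_u$. Since $\phi$ is summable, the inequalities of H\"older and Young give
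\[
\sum_tD_t^2\le C\sum_u\Omega_u\,(\phi*\Omega)_u^2\le C\|\Omega\|_{\ell^3}\|\phi*\Omega\|_{\ell^3}^2\le C\sum_u\Omega_u^3\le C\sum_un_u^2\sum_{j:\,x_j^0\in u}\omega_j^9 .
\]
Each $m_j$ either equals one or is binomial with parameters $N$ and $1/N$. Hence $\bbE\,\omega_j^9\le C$, and $\bbE\sum_tD_t^2\le C\Sigma(\bm X)$. \qed

\end{document}
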